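# Overlapping community detection in nearly linear time via implicit spectral decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network with sparse overlapping communities, the memberships form a basis of the principal subspace of the edge probability matrix. With $n$ nodes and $K$ communities, this basis has $O(n)$ non-zero entries, whereas the leading eigenvectors have $nK$. We ask whether the sparse basis can be computed faster than the eigenvectors, and show that it can. For balanced communities whose non-zero memberships are bounded away from zero, we give an algorithm that finds $K$ and the exact set of communities of every node. Its running time is the number of edges times a power of $\log n$, with no dependence on $K$ or on the spread of the eigenvalues. It needs only one pure node per community. Its signal condition is also free of $K$, and allows logarithmic degrees with as many as $cn/\log n$ communities.

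## 1 Introduction

Large networks tend to have many communities, while each node takes part in only a few. Models with overlapping communities describe a node by a vector of memberships (Airoldi et al., 2008; Zhang et al., 2020), and in a large network this vector is long and mostly zero. A method for such data should therefore scale well in the number of communities $K$, as well as in the number of nodes $n$.

Arroyo and Levina (2020) formulated overlapping community detection as the search for a sparse, non-negative and non-orthogonal basis of the principal subspace. They showed that one pure node per community identifies the support of this basis, and proposed thresholding iterations for which they proved fixed point guarantees. Their benchmark for speed is the cost of computing $K$ leading eigenvectors. Yet a sparse basis is a much smaller object than these eigenvectors. *Can it be found in less time than it takes to write the eigenvectors down?*

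Existing guarantees for overlapping communities involve at least $nK$ operations. Spectral methods compute the eigenvectors and then locate the corners of a simplex or cone (Zhang et al., 2020; Mao et al., 2021; Jin et al., 2024), often by $K$ sequential steps of the successive projection algorithm (Gillis and Vavasis, 2014). The tensor method of Anandkumar et al. (2014) recovers supports, and also begins with a rank $K$ decomposition. The work closest to our question concerns the learning of a latent simplex. For a data matrix with $e$ non-zero entries, and ignoring logarithms, Bhattacharyya and Kannan (2020) need about $Ke$ operations. Bakshi et al. (2021) reduce this to $e+n\operatorname{poly}(K)$, provided that the signal exceeds the noise by a power of $K$ and a further singular value condition holds.

More is known when communities do not overlap. Nearly linear time is possible for fixed $K$ (Wang et al., 2021), and for clusters whose conductance is smaller than the spectral gap by a power of $K$ (Peng et al., 2017). A few filtered random vectors can also replace the eigenvectors before a clustering step (Tremblay et al., 2016; Macgregor, 2023). These methods rely on the embedded nodes forming $K$ tight groups, which fails for continuous overlapping memberships.

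Here we show that the sparse basis can be recovered in nearly linear time for every $K$. Let $d$ be the largest expected degree, and $\sigma$ the smallest non-zero singular value of the edge probability matrix. Under the balance and sparsity conditions of Section 2, the inequality $\sigma\ge C\sqrt{d\log n}$ suffices to recover the support exactly in $nd\,(\log n)^{O(1)}$ operations. The memberships need not be random, and the communities need not be assortative. To our knowledge this is the first nearly linear time guarantee for overlapping communities with unrestricted $K$.

The speed does not require a stronger signal. For comparison, the node-wise bounds of Mao et al. (2021), which do not assume sparse memberships, require $\sigma\ge4\sqrt{np_{\max}}(\log n)^\xi$. Here $\xi>1$ and $p_{\max}$ is the largest edge probability, and $np_{\max}$ can be of order $Kd$.

The algorithm has three ingredients. The projector onto the principal subspace can be applied to a vector without computing eigenvectors, by recursive edge subsampling. Successive projection can be run in a number of rounds that does not depend on $K$. Finally, the pure nodes found in one round can be sorted into communities without comparing all pairs.

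## 2 The geometry of a sparse eigenbasis

We observe a simple undirected graph on $n$ nodes. Its edges are independent, with probabilities given by the off-diagonal entries of a symmetric matrix $P\in[0,1]^{n\times n}$ of rank $K$. Write
$$d_i=\sum_jP_{ij}>0,\qquad d=\max_id_i,\qquad D=\operatorname{diag}(d_i),$$
and let $\sigma$ be the smallest non-zero singular value of $P$. For a matrix $M$, we write $M_i$ for a row, $M_S$ for a set of rows, $M_{ST}$ for a submatrix, $M^+$ for the pseudoinverse and $\|M\|$ for the spectral norm.

Following Arroyo and Levina (2020), we assume that the column space of $P$ has a non-negative basis $V\in\mathbb R^{n\times K}$ with *pure rows*: for each $k$, some row has its only non-zero entry in column $k$. Node $i$ belongs to community $k$ when $V_{ik}>0$.

To fix the scale, write $P\mathbf 1=Va$. The pure rows show that $a$ has positive entries. The membership matrix
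$$Z=D^{-1}V\operatorname{diag}(a)$$
has the same support as $V$, and its rows sum to one. We use two conditions, with parameters $\kappa\ge2$ and $\delta\in(0,1/2]$.

- **Balance:** $d_i\ge d/\kappa$ for all $i$, and $Z^\top Z$ has condition number at most $\kappa$.
- **Sparsity:** every non-zero entry of $Z$ is at least $\delta$.

The second condition allows at most $1/\delta$ communities per node. Some such lower bound is needed for support recovery, and $\delta$ plays the role of $v^*$ in Proposition 3 of Arroyo and Levina (2020).

Successive projection repeatedly selects the row farthest from the span of the rows already selected. The next proposition shows that every row that is *nearly* farthest is also a valid choice, with a margin that does not depend on $K$. It uses the strong convexity argument of Gillis and Vavasis (2014). All proofs are in the Appendix.

**Proposition 1.** *Let $Y=ZH$, where the $K$ singular values of $H$ lie in $[1/\chi,\chi]$, and put $\beta=\delta/(16\chi^3)$. For $\mathcal K\subsetneq[K]$, let $\rho_i$ be the distance from $Y_i$ to the span of $\{H_k:k\in\mathcal K\}$, and let $\rho=\max_i\rho_i$. Then $1/\chi\le\rho\le\chi$. Moreover, every node with $\rho_i>\rho-8\beta$ is a pure node of a community outside $\mathcal K$.*

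If all nodes with $\rho_i\ge\rho-\beta$ are projected out together, then $\rho$ falls by at least $\beta$. Hence $O(\chi^4/\delta)$ rounds find all the communities, however many there are.

## 3 Community detection via implicit matrix products

Put $\eta=\sqrt{d\log n}/\sigma$. Throughout this section we assume balance, sparsity and
$$\eta\le(\delta/\kappa)^{C}\tag{1}$$
for a large absolute constant $C$.

The notation $O(\cdot)$ hides absolute constants, $\lesssim$ hides a factor $\kappa^{O(1)}$, and $\widetilde O(\cdot)$ hides a factor $(\kappa\delta^{-1}\log n)^{O(1)}$. None of these depend on $C$. Thus a quantity that is $\lesssim\eta$ can be assumed smaller than any fixed power of $\delta/\kappa$. "With high probability" means outside an event of probability $n^{-c}$, where $c$ can be made as large as needed by adjusting constants.

We split the data twice, much as Chin et al. (2015) do. The nodes are assigned to two halves by fair coins. The edges are colored red or blue by fair coins, giving adjacency matrices $A$ and $A'$ respectively. From now on $P$ denotes the probability matrix of one color, which is half the original. This leaves $Z$ and $\kappa$ unchanged and changes $\eta$ by a harmless factor $\sqrt2$.

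### 3.1 Working without eigenvectors

Call a matrix *fast* if, for every $t\ge\log n$, we have a linear map within $e^{-t}$ of it in spectral norm such that the map and its transpose can be applied in $nd(\kappa t)^{O(1)}$ arithmetic operations.

The usual way to apply a spectral projector is through a polynomial in $A$. Its degree would be of order $d/\sigma$, which can be as large as $K$ in a planted partition model. We avoid this factor by doing most of the iterations on sparser graphs. The method adapts recursive preconditioning for Laplacians (Spielman and Teng, 2014), with a chain of shifts as in Kapralov et al. (2014), to an indefinite matrix.

**Proposition 2.** *Let $A$ be the adjacency matrix of any graph with at most $n$ nodes and degrees at most $\Delta\in[1,n]$. Let $\tau=C_1\sqrt{\Delta\log n}$, with $C_1$ a sufficiently large constant. After a randomized preprocessing of cost $O(n\Delta)$, the following hold with high probability for every $t\ge\log n$.*

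*(a) A matrix within $e^{-t}$ of $(\tau I+\mathrm iA)^{-1}$, and its transpose, can be applied in $O(n\Delta t)$ operations.*

*(b) Suppose that no eigenvalue $\lambda$ of $A$ has $\tau/2<|\lambda|<2\tau$. Let $\widehat\Pi$ be the spectral projector for $|\lambda|\ge2\tau$, and let $X=(A\widehat\Pi)^+$. Then (a) also holds for $\widehat\Pi$ and $X$, with cost $n\Delta t^{O(1)}$.*

We read the rows of a fast matrix with standard sketches. Part (a) below uses the Johnson–Lindenstrauss lemma in the manner of Spielman and Srivastava (2011). Part (b) is a form of heavy hitter recovery (Charikar et al., 2004; Cormode and Muthukrishnan, 2005).

**Proposition 3.** *Let $G$ be a real matrix with at most $n$ rows and columns, and let $0<\epsilon\le1/2$. Using $(\epsilon^{-1}\log n)^{O(1)}$ products $Gx$ and $n(\epsilon^{-1}\log n)^{O(1)}$ other operations, one obtains with high probability:*

*(a) a table that returns any $\|G_i\|$ or $\|G_i-G_j\|$ within a factor $1\pm\epsilon$, and any $G_{ik}$ within $\pm\epsilon\|G_i\|$, in $O(\epsilon^{-2}\log n)$ operations per query;*

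*(b) for each row $i$, a list of $(\epsilon^{-1}\log n)^{O(1)}$ columns that contains every $k$ with $|G_{ik}|>\epsilon\|G_i\|$.*

Every test that we perform has a margin of at least $n^{-O(1)}$. We therefore take $t$ to be a large multiple of $\log n$, and do not distinguish a fast matrix from its approximation.

### 3.2 Finding pure nodes in batches

Let $\widehat\Pi$ be the projector onto the eigenvectors of the red graph whose eigenvalues are the $K$ largest in absolute value. We will see that it is the projector of Proposition 2, with $\Delta$ the largest red degree, so applying it does not require knowing $K$. With $\widehat D$ the diagonal matrix of red degrees, define
$$\widehat Y=\gamma\,\widehat D^{-1}\widehat\Pi .$$
The scalar $\gamma$ is chosen, using Proposition 3(a), so that the largest row norm lies in $[1/2,2]$. The matrix $\widehat Y$ is never formed.

Let $S^\circ$ contain, for each community and each half, the pure node of smallest index, if there is one. This set does not depend on the edges.

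**Proposition 4.** *There is an absolute constant $c_0$ such that, with high probability, $\widehat Y$ is fast and $\widehat Y=ZH+\Xi$, where the $K$ singular values of $H$ lie in $[1/\chi,\chi]$ for $\chi=\kappa^{c_0}$, and*
$$\max_i\|\Xi_i\|\lesssim\eta,\qquad\|\Xi_{S^\circ}\|\lesssim\eta .$$

The second bound is what removes $K$ from the signal condition. For an arbitrary choice of $K$ rows, the first bound would only give $\eta\sqrt K$. Algorithm 1 uses two thresholds to ensure that all the nodes it selects belong to $S^\circ$.

> **Algorithm 1: Sparse eigenbasis by batched projection**
>
> **Input:** the network, $\kappa$ and $\delta$. Set $\beta=\delta/(16\chi^3)$ and $S=\emptyset$.
>
> 1. By Proposition 3(a), compute estimates $\hat\rho_i$ of the row norms of $\widehat Y(I-\widehat Y_S^+\widehat Y_S)$, with error at most $\beta/2$. Let $\hat\rho=\max_i\hat\rho_i$. If $\hat\rho<1/(2\chi)$, go to step 4.
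> 2. Set $F=\{i:\hat\rho_i\ge\hat\rho-5\beta\}$ and $F'=\{i:\hat\rho_i\ge\hat\rho-3\beta\}$.
> 3. Add to $S$ the output of Algorithm 2 on $(F,F')$, and return to step 1.
> 4. Apply Proposition 3 to $\widetilde Z=\widehat Y\widehat Y_S^+$, with $\epsilon=\delta/16$.
>
> **Return** the sparse matrix $\widehat Z$ of those estimates of listed entries that exceed $\delta/2$.

### 3.3 Grouping the pure nodes

Step 3 must extract one node from each community that meets $F'$. Testing a given pair is easy. For pure nodes $i$ and $j$, Proposition 4 gives $\|\widehat Y_i-\widehat Y_j\|\lesssim\eta$ if they share a community, and $\|\widehat Y_i-\widehat Y_j\|\ge1/\chi$ otherwise. Proposition 3(a) distinguishes the two cases in $O(\log n)$ operations. We call this the *pair test*.

We cannot test all pairs, so we find candidates among the large entries of a Gram matrix. The difficulty is that $F$ was selected using the noise. The noise vectors of its members might then be aligned, and mask those entries. The blue edges and the two halves are used to rule this out.

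Let $N'$ be either half and $N$ the other. Let $X_N$ be the pseudoinverse of the best rank $K$ approximation of $A_{NN}$, and set
$$U=A'_{N'N}X_N,\qquad G=UU^\top,\qquad m=\|Z^\top Z\| .$$

**Proposition 5.** *Let $R\subseteq N'$ be a random set of pure nodes with at most $L\ge1$ from each community. Suppose that $R$ is independent of $A'$ given $A$ and the halves. With high probability, $G$ is fast, $G_{ij}\gtrsim1/m$ for all pure $i,j\in N'$ in the same community, and*
$$\|G_{iR}\|\lesssim\sqrt L/m\qquad\text{for all }i\in N' .$$

To *match $I$ against $R$ using a matrix*, apply Proposition 3(b) to its $I\times R$ submatrix, and keep the listed pairs that pass the pair test. We take $\epsilon=\kappa^{-c_1}(\log n)^{-1/2}$. The constant $c_1$, and $c_2$ below, are large and absolute.

> **Algorithm 2: One representative per community**
>
> **Input:** sets of pure nodes $F'\subseteq F$.
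>
> 1. For each half $N'$, set $I=F\cap N'$. For $u=2^{\lceil\log_2n\rceil},\dots,4,2,1$:
>    - form $R$ by keeping each node of $I$ with probability $\min(1,c_2\log n/u)$;
>    - match $I$ against $R$ using $G$;
>    - label each matched node of $I$ by its smallest partner in $R$, and remove it from $I$.
> 2. Call the nodes with a common label a group. Let $T$ consist of the smallest node of each group that meets $F'$.
> 3. Match $T$ against itself using $\widehat Y\widehat Y^\top$. Delete the larger node of each matched pair of distinct nodes.
>
> **Return** $T$.

### 3.4 Exact recovery in nearly linear time

We can now state the main result, in terms of the original network.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that the probability matrix has a non-negative eigenbasis with pure rows, that balance and sparsity hold, and that*
$$\sigma\ge(\kappa/\delta)^C\sqrt{d\log n}.$$
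*Then, with probability at least $1-1/n$, Algorithm 1 stops within*
$$nd\,(\kappa\delta^{-1}\log n)^C$$
*arithmetic operations and returns a matrix $\widehat Z$ with exactly $K$ columns. After a permutation of the columns,*
$$\operatorname{supp}(\widehat Z)=\operatorname{supp}(Z),\qquad\max_{i,k}|\widehat Z_{ik}-Z_{ik}|\le\delta/4,\qquad\max_i\|\widetilde Z_i-Z_i\|\lesssim\frac{\sqrt{d\log n}}{\sigma}.$$

The network has at least of order $nd/\kappa$ edges, so the running time is nearly linear in its size. This remains true when $\kappa$ and $1/\delta$ grow like powers of $\log n$.

As an example, consider the connectivity matrix used in the simulations of Arroyo and Levina (2020).

**Corollary 1.** *Fix $\kappa$ and $\delta$. Let the probability matrix be $\alpha ZBZ^\top$, where $B=(1-q)I+q\mathbf 1\mathbf 1^\top$ and $0\le q<1$. Suppose that $Z$ has pure rows, unit row sums and column sums $n/K$, and satisfies balance and sparsity. Then the conclusions of Theorem 1 hold if*
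$$d\ge C(\kappa,\delta)\Big(1+\frac{qK}{1-q}\Big)^2\log n .$$

Balance holds here if, for instance, each community has at least $n/(\kappa K)$ pure nodes. When $q=O(1/K)$, the corollary allows degrees of order $\log n$ together with $K$ of order $n/\log n$. The algorithm then takes $n(\log n)^{O(1)}$ operations, while the eigenvectors have of order $n^2/\log n$ entries.

For fixed $\kappa$ and $\delta$, the signal condition of Theorem 1 cannot be relaxed by more than a constant factor. Take $2\le K\le n/\log n$ disjoint communities of equal size, with $q=0$ and $d=\frac14\log n$. Then $\sigma=\frac12\sqrt{d\log n}$, but the graph has a growing number of isolated nodes, whose communities cannot be determined.

## 4 Discussion

We have shown that a sparse eigenbasis can be computed with a polylogarithmic number of applications of the principal projector, and that each application takes nearly linear time. Sparsity of the memberships thus removes the number of communities from the cost of spectral estimation. Proposition 2 holds for every graph, and may be useful for other spectral computations on networks.

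The result is theoretical. We have not optimized the exponents or tested an implementation. The dependence on $\kappa$ is polynomial, so nearly linear time is not established for community sizes or degrees that differ by powers of $n$. We also rely on a gap between pure and mixed nodes. It remains open whether approximate recovery is possible at the same cost without this gap, for example under Dirichlet memberships.

## A Appendix

We use the following two results.

*Bernstein's inequality* (Tropp, 2012). Let $\xi_l$ be independent centered random matrices with at most $n$ rows and columns and $\|\xi_l\|\le b$. Suppose that $\sum\mathbb E\xi_l\xi_l^\top$ and $\sum\mathbb E\xi_l^\top\xi_l$ have norm at most $v$. Then $\|\sum\xi_l\|=O(\sqrt{v\log n}+b\log n)$ with high probability.

*The $\sin\Theta$ theorem* (Davis and Kahan, 1970). Let $Q,Q'$ be spectral projectors of equal rank of symmetric matrices $M,M'$. Suppose that the eigenvalues of $M$ on $\ker Q$ lie in $[-w,w]$, and those of $M'$ on the range of $Q'$ have absolute value at least $w+g$, where $g>0$. Then $\|Q-Q'\|\le\|(M-M')Q'\|/g$.

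Since $\sigma\le d\le n$, we have $\sqrt{\log n/d}\le\eta$. In particular, (1) implies $d\ge\log n$, $\log n/\sigma\le\eta$ and $(\kappa/\delta)^C\le n$.

### Proof of Proposition 1

Let $g_k$ be the component of $H_k$ orthogonal to the span of $\{H_l:l\in\mathcal K\}$. Then $g_k=0$ for $k\in\mathcal K$. Any combination $\sum_ka_kg_k$ equals $a'H$ for a row vector $a'$ that agrees with $a$ outside $\mathcal K$. Therefore
$$\Big\|\sum_ka_kg_k\Big\|^2\ge\chi^{-2}\sum_{k\notin\mathcal K}a_k^2 .\tag{2}$$
We have $\rho_i=\|\sum_kZ_{ik}g_k\|$. Since every community has a pure node, $\rho=\max_k\|g_k\|\in[1/\chi,\chi]$.

Let $z=Z_i$ be a row that is not pure, so that $z_k\le1-\delta$ for all $k$. Put $s=\sum_{k\notin\mathcal K}z_k\le1$. By (2),
$$
\begin{aligned}
\rho_i^2&=\sum_kz_k\|g_k\|^2-\sum_{k<l}z_kz_l\|g_k-g_l\|^2\\
&\le s\rho^2-\chi^{-2}\sum_{k\notin\mathcal K}z_k(1-z_k)\le s(\rho^2-\delta\chi^{-2})\le\rho^2-\delta\chi^{-2}.
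\end{aligned}
$$
Hence $\rho-\rho_i\ge\delta/(2\chi^3)=8\beta$. A pure node of a community in $\mathcal K$ has $\rho_i=0\le\rho-8\beta$. ∎

### Proof of Proposition 2

(a) Set $b=32$ and $A_0=A$. Obtain $A_{j+1}$ by keeping each edge of $A_j$ with probability $b^{-2}$ and multiplying its weight by $b^2$. Let
$$\tau_j=b^j\tau,\qquad M_j=\tau_jI+\mathrm iA_j,$$
and let $\ell\ge0$ be the first index with $\tau_\ell\ge16b\Delta$.

For $1\le j\le\ell$ we have $b^j\le16b^2\Delta/\tau$. Bernstein's inequality then gives
$$\|A_j-A\|=O\big(b^j\sqrt{\Delta\log n}+b^{2j}\log n\big)=\tau_j\,O(C_1^{-1}+C_1^{-2})\le\frac{\tau_j}{16b}.$$
It follows that $\|A_{j+1}-A_j\|\le\tau_j/4$ for $j<\ell$, and that $\|A_\ell\|\le\tau_\ell/(8b)$. With high probability $A_j$ has $O(n\Delta b^{-2j}+\log n)$ edges. Since $b^{2\ell}=O(\Delta)$, a product with $M_j$ costs $O(n\Delta b^{-2j})$, and the preprocessing costs $O(n\Delta)$.

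We construct matrices $T_j$ with $\|I-T_jM_j\|\le1/(8b)$, starting from $T_\ell=I/\tau_\ell$. Because $A_{j+1}$ is real and symmetric, $\|M_{j+1}^{-1}\|\le1/\tau_{j+1}$. Thus
$$\|I-M_{j+1}^{-1}M_j\|\le\frac{(b-1)\tau_j+\tau_j/4}{b\tau_j}=1-\frac3{4b},$$
and in particular $\|M_{j+1}^{-1}M_j\|\le2$. The identity
$$I-T_{j+1}M_j=(I-M_{j+1}^{-1}M_j)+(I-T_{j+1}M_{j+1})M_{j+1}^{-1}M_j$$
now gives $\|I-T_{j+1}M_j\|\le1-1/(2b)$. Define
$$T_j=\sum_{l=0}^{399}(I-T_{j+1}M_j)^lT_{j+1}.$$
Then $I-T_jM_j=(I-T_{j+1}M_j)^{400}$ has norm at most $e^{-400/64}<1/256=1/(8b)$, as required.

Applying $T_j$ takes at most 400 products with each of $T_{j+1}$ and $M_j$. Since $400<b^2=1024$, applying $T_0$ costs
$$O\Big(n\Delta\sum_j(400/1024)^j\Big)=O(n\Delta).$$
The first $O(t)$ terms of $\sum_l(I-T_0M_0)^lT_0$ give the required approximation of $M_0^{-1}$. By induction, each $T_j$ equals its transpose, and so does this approximation.

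(b) The matrix $\Theta=\operatorname{Re}(\tau M_0^{-1})=\tau^2(\tau^2I+A^2)^{-1}$ has eigenvalues in $[0,1/5]$ on the range of $\widehat\Pi$, and in $[4/5,1]$ on its kernel. Let $f(x)=\mathbb P(\mathrm{Bin}(s,x)<s/2)$, a polynomial of degree at most $s$. By Hoeffding's inequality, $\|f(\Theta)-\widehat\Pi\|\le e^{-0.18s}$. Also
$$X=\mathrm i\sum_{l\ge0}\tau^l\big(\widehat\Pi M_0^{-1}\big)^{l+1},\qquad\|\tau\widehat\Pi M_0^{-1}\|\le1/2 .$$
Take $s=O(t)$, and truncate this series after $O(t)$ terms. These polynomials amplify an error in $M_0^{-1}$ by at most $e^{O(t)}$. It therefore suffices to use (a) with a constant multiple of $t$. ∎

### Proof of Proposition 3

(a) Multiply $G$ by a suitably scaled Gaussian matrix with $O(\epsilon^{-2}\log n)$ columns. By the Johnson–Lindenstrauss lemma, this preserves the squared norms of all the vectors $G_i$, $G_i-G_j$ and $G_i/\|G_i\|\pm e_k^\top$ within a factor $1\pm\epsilon$. The estimate of $G_{ik}$ follows by polarization. Zero rows are reproduced exactly.

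(b) Index the columns by strings of $h=\lceil\log_2n\rceil$ bits, and let $p=\epsilon^2/(8h)$. Draw a vector $x$ with independent entries, equal to $1$ or $-1$ with probability $p/2$ each and zero otherwise. For each bit position, split $x$ into two vectors according to that bit of the index, and multiply both by $G$. Row $i$ guesses the bit from whichever of its two results is larger in absolute value. It adds the resulting column to its list.

Suppose that $|G_{ik}|>\epsilon\|G_i\|$, and condition on $x_k\ne0$. For a given bit, the other columns contribute two centered terms of total variance at most $p\|G_i\|^2$. By Chebyshev's inequality, both are smaller than $\epsilon\|G_i\|/2$ in absolute value, except with probability $1/(2h)$. When both are, the guess is correct. Thus one trial lists $k$ with probability at least $p/2$, and $O(p^{-1}\log n)$ trials suffice for all pairs $(i,k)$. ∎

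### Two lemmas

Let $\Pi$ be the projector onto the column space of $P$, and put $r=\kappa^2/\sqrt m$. Define the *load* of a set of nodes $S$ as $L(S)=\max_k\sum_{i\in S}Z_{ik}$. A singleton has load at most one, and $S^\circ$ has load at most two.

**Lemma 1.** *We have $D^{-1}\Pi=ZH_0$, where $H_0=H_0\Pi$ and the $K$ singular values of $d\sqrt m\,H_0$ lie in $[1,\kappa^{3/2}]$. For every set $S$,*
$$\|\Pi_S\|^2\le\tfrac12L(S)r^2,\qquad\max_j\sum_{i\in S}P_{ij}\le\tfrac12L(S)dr^2 .\tag{3}$$

*Proof.* The eigenvalues of $\Gamma=Z^\top D^2Z$ lie in $[d^2m/\kappa^3,d^2m]$, and $\Pi=DZ\Gamma^{-1}Z^\top D$. Take $H_0=\Gamma^{-1}Z^\top D$, so that $H_0H_0^\top=\Gamma^{-1}$. The row sums of $Z_S$ equal one and its column sums are at most $L(S)$. Hence $\|Z_S\|^2\le L(S)$, and $\|\Pi_S\|^2\le L(S)\kappa^3/m$.

Next write $P=DZ\Psi$. The pure rows show that $\Psi$ is non-negative. Since $\sum_iZ_{ik}\ge(Z^\top Z)_{kk}\ge m/\kappa$,
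$$d\ge\sum_iP_{ij}=\sum_k\Big(\sum_id_iZ_{ik}\Big)\Psi_{kj}\ge\frac{dm}{\kappa^2}\sum_k\Psi_{kj}.$$
Therefore $\sum_{i\in S}P_{ij}\le dL(S)\sum_k\Psi_{kj}\le dL(S)\kappa^2/m$. Both bounds in (3) follow, because $\kappa\ge2$. ∎

The next lemma extends the leave-one-out argument of Abbe et al. (2020) to a set of rows, in spectral norm. We will apply it both to the red graph and to its restriction to a half, so its notation is local.

**Lemma 2.** *Let $A$ be a random graph on at most $n$ nodes with independent edges. Suppose that its probability matrix $P$ has rank $K$, row sums at most $d$, and non-zero singular values at least $\sigma/4$. Let $\Pi$ be the projector onto the column space of $P$, and suppose that $\max_i\|\Pi_i\|\le r$. Let $\widehat\Pi$ be the leading rank $K$ projector of $A$, and put*
$$W=A-P,\qquad X=(A\widehat\Pi)^+,\qquad J=PX,\qquad\omega=\sqrt{d\log n}.$$
*With high probability,*
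$$\|W\|=O(\omega),\qquad\|X\|\le8/\sigma,\qquad\|J-\Pi\|=O(\eta),\qquad\max_i\|\widehat\Pi_i\|=O(r).$$
*Moreover, let $S$ be a fixed set with $\|\Pi_S\|\le r$ and $\max_j\sum_{i\in S}P_{ij}\le dr^2$. Then $\|W_SX\|=O(\eta r)$ with high probability.*

*Proof.* The bound on $W$ follows from Bernstein's inequality, as its diagonal has norm at most one. Since $\omega/\sigma=\eta$ is small, Weyl's inequality bounds $X$, and the $\sin\Theta$ theorem gives $\|\widehat\Pi-\Pi\|=O(\eta)$. The bound on $J$ follows from
$$\widehat\Pi=AX=J+WX,\qquad J=\Pi J .\tag{4}$$

Fix $S$ as in the statement. Singletons qualify, because $P_{ij}=\Pi_iP\Pi_j^\top\le dr^2$. Let $\bar A$ agree with $P$ in the rows and columns indexed by $S$, and with $A$ elsewhere. Then $\|\bar A-P\|\le\|W\|$. The leading rank $K$ projector $\bar\Pi$ of $\bar A$ is independent of $W_S$. Put
$$a=\|W_S\bar\Pi\|,\quad w=\|W_S\widehat\Pi\|,\quad\theta=\|\widehat\Pi-\bar\Pi\|,\quad h=\|\widehat\Pi_S\|,\quad\hat r=\max_i\|\widehat\Pi_i\| .$$

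If $I_S$ is the coordinate projector onto $S$, then $A-\bar A=I_SW+(I-I_S)WI_S$. Thus $\|(A-\bar A)\bar\Pi\|\le a+\|W\|(h+\theta)$. The $\sin\Theta$ theorem, the triangle inequality and (4) give, respectively,
$$\theta=O\big(a/\sigma+\eta(h+\theta)\big),\qquad w\le a+O(\omega\theta),\qquad h\le2r+8w/\sigma .$$
As $\eta$ is small, these imply
$$h=O(r+a/\sigma),\qquad\theta=O(\eta r+a/\sigma),\qquad w=O(a+\omega r).\tag{5}$$

To bound $a$, condition on $\bar\Pi$ and let $\bar r=\max_j\|\bar\Pi_j\|\le\hat r+\theta$. The diagonal of $W$ contributes at most $\min(1,dr^2)\le r\sqrt d$. The rest of $I_SW\bar\Pi$ is the sum, over $i<j$, of the independent matrices
$$W_{ij}\big(1_{i\in S}\,e_i\bar\Pi_j+1_{j\in S}\,e_j\bar\Pi_i\big),$$
each of norm at most $2\bar r$. The two variance matrices in Bernstein's inequality are dominated by
$$2\sum_{i\in S}\sum_jP_{ij}\|\bar\Pi_j\|^2e_ie_i^\top\preceq2d\bar r^2I
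\quad\text{and}\quad
2\sum_j\sum_{i\in S}P_{ij}\,\bar\Pi_j^\top\bar\Pi_j\preceq2dr^2I .$$
Therefore $a=O(\omega(r+\hat r+\theta))$. Substituting the bound on $\theta$ from (5) gives $a=O(\omega(r+\hat r))$.

Apply this to all singletons. The first bound in (5) becomes $\hat r=O(r+\eta\hat r)$, so $\hat r=O(r)$. For a general $S$ we then have $a=O(\omega r)$, and hence $w=O(\omega r)$. Finally, $X=\widehat\Pi X$ gives $\|W_SX\|\le8w/\sigma=O(\eta r)$. ∎

### Proof of Proposition 4

By Bernstein's inequality, every red degree is $d_i+O(\sqrt{d\log n})$. Thus $\|\widehat D^{-1}D-I\|\lesssim\eta$, and the largest red degree $\Delta$ lies in $[d/2,2d]$. By Lemma 2 and Weyl's inequality, $K$ eigenvalues of $A$ have absolute value at least $\sigma/8$, and the others are $O(\sqrt{d\log n})$. Choosing $C_1$ and then $C$ large enough, the former are at least $2\tau$ and the latter at most $\tau/2$ in absolute value. Proposition 2 shows that $\widehat Y$ is fast.

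By (4) and Lemma 1, $\widehat Y=ZH+\Xi$ with
$$H=\gamma H_0J,\qquad\Xi=\gamma\widehat D^{-1}WX+(\widehat D^{-1}D-I)ZH .$$
Since $H_0\Pi=H_0$ and $\|J-\Pi\|=O(\eta)$, the singular values of $H$ are within a factor $\kappa^{O(1)}$ of $\gamma'=\gamma/(d\sqrt m)$. By (3), Lemma 2 applies to every singleton and, conditionally on the halves, to $S^\circ$. For each of these sets it gives $\|\Xi_S\|\lesssim\gamma'\eta$.

Because $Z$ has pure rows, the largest row norm of $\widehat Y$ is therefore within a factor $\kappa^{O(1)}$ of $\gamma'$. Our choice of $\gamma$ forces $\kappa^{-O(1)}\le\gamma'\le\kappa^{O(1)}$, and the proposition follows. ∎

### Proof of Proposition 5

*The graph on one half.* Write $P=\Phi\Lambda\Phi^\top$, where $\Phi$ has $K$ orthonormal columns. Then
$$\|\Phi_i\|^2\le\|P_i\|^2/\sigma^2\le d/\sigma^2=\eta^2/\log n .$$
Bernstein's inequality for the random half gives $\|\Phi_N^\top\Phi_N-I/2\|=O(\eta)$. Fix halves for which this holds, so that $I/4\preceq\Phi_N^\top\Phi_N\preceq I$.

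The matrix $P_{NN}=\Phi_N\Lambda\Phi_N^\top$ satisfies the hypotheses of Lemma 2, with $2r$ in place of $r$. Consequently $\|X_N\|=O(1/\sigma)$, and every row of $X_N$ has norm $O(r/\sigma)$. As in the previous proof, $X_N$ is fast. The blue graph has $O(nd)$ edges with high probability, so $G$ is fast too.

*Entries within a community.* Let $J_N=P_{NN}X_N$. For $i\in N'$,
$$P_{iN}X_N=\Phi_i\Phi_N^+J_N .\tag{6}$$
The singular values of $\Phi_N^+$ lie in $[1,2]$, and its rows lie in the column space of $P_{NN}$. By Lemma 2, the singular values of $\Phi_N^+J_N$ lie in $[1/2,4]$.

The row $A'_{iN}$ is independent of $X_N$, so Bernstein's inequality gives
$$\|U_i-P_{iN}X_N\|=O(\eta r).$$
Since $\|\Phi_i\|=\|\Pi_i\|\le r$, it follows that $\|U_i\|=O(r)$. For pure nodes in the same community, the vectors (6) are positive multiples of one another. By Lemma 1 they have norm at least $1/(2\kappa\sqrt m)$. Hence $G_{ij}\gtrsim1/m$.

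*Row norms.* Fix $i\in N'$ and let $x=X_NU_i^\top$. Then
$$G_{ij}=A'_{jN}x,\qquad\|x\|=O(r/\sigma),\qquad\|x\|_\infty=O(r^2/\sigma).$$
The vector $x$ depends only on $A_{NN}$ and $A'_{iN}$. Since $G_{ii}=O(r^2)$, it remains to treat the entries indexed by $R'=R\setminus\{i\}$.

Put $c_{jl}=P_{jl}/(1-P_{jl})$. As $P_{jl}\le1/2$, we have $c_{jl}\le2P_{jl}\le1$. Given $A$, the blue edges are independent, with means $c_{jl}(1-A_{jl})=P_{jl}-c_{jl}W_{jl}$. We can therefore write
$$A'_{jl}=P_{jl}-c_{jl}W_{jl}+\zeta_{jl},$$
where, given $A$, the $\zeta_{jl}$ are independent and centered, are bounded by one, and have variance at most $2P_{jl}$. We bound the contributions of these three terms to $G_{iR'}$.

First, (6) and (3) give
$$\|P_{R'N}x\|\le4\|\Pi_R\|\,\|U_i\|=O(\sqrt L\,r^2).$$

Second, for $j\in N'\setminus\{i\}$ the row $W_{jN}$ is independent of $x$. By Hoeffding's inequality, with high probability
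$$\Big(\sum_{l\in N}c_{jl}W_{jl}x_l\Big)^2\le O(\log n)\sum_{l\in N}P_{jl}x_l^2$$
for all such $j$ at once. We may sum this over $R'$, even though $R'$ depends on $W$. By (3), the sum is $O(Ldr^2\|x\|^2\log n)=O(L\eta^2r^4)$.

Third, condition on $A$, $R$ and $A'_{iN}$. Bernstein's inequality and (3) give
$$\Big\|\sum_{j\in R'}\sum_{l\in N}\zeta_{jl}x_le_j\Big\|=O\big(\sqrt{Ldr^2\log n}\,\|x\|+\|x\|_\infty\log n\big)=O(\sqrt L\,\eta r^2).$$

Together, these show that $\|G_{iR}\|=O(\sqrt L\,r^2)\lesssim\sqrt L/m$. A union bound over $i$ completes the proof. ∎

### Proof of Theorem 1

Assign independent random bits in advance to each sketch and each sampling step. We first analyze an *ideal run*, in which every matching step returns exactly the pairs of pure nodes that share a community. This run never reads $A'$. We then show that the actual run coincides with it.

*The ideal run.* We claim that $S$ is always a subset of $S^\circ$ with at most one node per community. Suppose that this holds at the start of a round, and let $\mathcal K$ be the set of communities represented in $S$. Let $Y=ZH$, and let $Q$ and $\widehat Q$ project onto the row spaces of $Y_S$ and $\widehat Y_S$. Both are zero if $S$ is empty.

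By Proposition 4, the singular values of $\widehat Y_S$ lie in $[1/(2\chi),2\chi]$. The two projectors thus have equal rank, and
$$\|Q-\widehat Q\|=\|Q(I-\widehat Q)\|=\|Y_S^+\Xi_S(I-\widehat Q)\|\lesssim\eta .$$
Consequently $|\hat\rho_i-\rho_i|\le\beta$ for all $i$, with $\rho_i$ as in Proposition 1. If $\mathcal K=[K]$ then $\rho=0$, and otherwise $\rho\ge1/\chi$. The loop therefore stops exactly when $\mathcal K=[K]$.

If the loop continues, we have three facts.

1. A node of $F$ has $\rho_i\ge\rho-7\beta$. By Proposition 1, it is a pure node of a community outside $\mathcal K$.
2. If a community has a node in $F'$, then all its pure nodes lie in $F$, because their estimates $\hat\rho_i$ differ by at most $2\beta$.
3. Every node with $\rho_i\ge\rho-\beta$ lies in $F'$.

In step 1 of Algorithm 2, we claim that each community has at most $u$ nodes in $I$ when the value $u$ is reached. This is true initially. If it is true for $u$, Chernoff's bound shows that $R$ has $O(\log n)$ nodes from each community, and meets every community with more than $u/2$ nodes in $I$. Each community that meets $R$ is removed from $I$ in full, as one group. This proves the claim for $u/2$, and shows that $I$ is empty at the end.

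The groups are thus the intersections of $F$ with a community and a half. By fact 2, the smallest node of a group that meets $F'$ belongs to $S^\circ$. Algorithm 2 therefore returns one node of $S^\circ$ for each community that meets $F'$, and the claim about $S$ is preserved.

By fact 3, every $\rho_i\ge\rho-\beta$ becomes zero in the next round. The other distances cannot increase. Hence there are at most $\chi/\beta+2=O(\chi^4/\delta)$ rounds.

*The actual run.* Every sample $R$ in the ideal run is a function of $A$, the halves and the algorithm's random bits. Proposition 5 therefore applies to it, with $L=O(\log n)$. For $i\in I$ and $j\in R$ in the same community, it gives
$$G_{ij}\gtrsim\|G_{iR}\|/\sqrt{\log n}.$$
In step 3 of Algorithm 2 we have $T\subseteq S^\circ$, so $\|\widehat Y_T\|\lesssim1$. The rows of $\widehat Y_T\widehat Y_T^\top$ then have norm $\lesssim1$, while its entries for nodes in the same community are $\gtrsim1$.

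In both cases Proposition 3(b) lists every correct pair when $c_1$ is large enough, and the pair test rejects all others. By induction over the matching steps, the actual and ideal runs coincide.

*The output.* At the end of the loop $|S|=K$. Order $S$ so that $Y_S=H$. Since $\widehat Y_S\widehat Y_S^+=I$,
$$\widetilde Z_i-Z_i=(\widehat Y_i-Z_i\widehat Y_S)\widehat Y_S^+=(\Xi_i-Z_i\Xi_S)\widehat Y_S^+ .$$
This has norm $\lesssim\eta$, and in particular at most $\delta/8$. Thus $\|\widetilde Z_i\|\le2$. Proposition 3 with $\epsilon=\delta/16$ lists every $k$ with $Z_{ik}\ge\delta$, and estimates each listed $Z_{ik}$ within $\delta/4$. Thresholding at $\delta/2$ recovers the support exactly.

*Cost and probability.* The eigenvalues of $\widehat Y_S\widehat Y_S^\top$ lie in $[1/(4\chi^2),4\chi^2]$. A Neumann series with $(\kappa t)^{O(1)}$ terms therefore approximates its inverse within $e^{-t}$. It follows that $\widehat Y_S^+$ is fast, and so is every matrix that we sketch. Only the index set $S$ passes from one round to the next, so the costs of the rounds add.

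There are $\widetilde O(1)$ sketches, each using $\widetilde O(1)$ products of cost $\widetilde O(nd)$. The lists and pair tests cost $\widetilde O(n)$ in total, and splitting the network costs $O(nd)$. The total is $\widetilde O(nd)$.

Finally, $\chi^4/\delta\le n$ by (1), so we have used $O(n^3)$ events, each of high probability. A union bound completes the proof. ∎

### Proof of Corollary 1

The probability matrix is $\alpha\{(1-q)ZZ^\top+q\mathbf 1\mathbf 1^\top\}$. All its row sums equal $d=\alpha n(1-q+qK)/K$, so $Z$ already has the normalization of Section 2. The non-negative symmetric matrix $Z^\top Z$ has row sums $n/K$, and hence norm $n/K$. Therefore $\sigma\ge\alpha(1-q)n/(\kappa K)$, which gives
$$\frac d\sigma\le\kappa\Big(1+\frac{qK}{1-q}\Big).$$
The condition of Theorem 1 follows with $C(\kappa,\delta)=\kappa^2(\kappa/\delta)^{2C}$. ∎
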